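\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prob}[thm]{Problem}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\C}{{\mathbb C}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\cA}{{\mathcal A}}
\newcommand{\cW}{{\mathcal W}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ord}{\operatorname{ord}}
\newcommand{\ind}{\operatorname{ind}}

\title{Real Pole Assignment by Symmetric and Hamiltonian\\
Compensators with Prescribed Poles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}\maketitle

\begin{abstract}
We determine which closed loop poles can be given to a real symmetric or
Hamiltonian plant by a real compensator with the same symmetry whose own
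poles are prescribed as well. The plant is strictly proper, of size
$n\times n$ and McMillan degree $\delta$, with determinant not identically
zero. It need not be generic. The compensator has any order
$q\geq18n\delta$, and the prescribed poles avoid the zeros of the plant. In
the Hamiltonian case the origin is neither a zero nor a prescribed pole.
Under these assumptions two conditions are necessary and sufficient: an
interpolation condition at the blocking zeros, and a lattice path condition
given by the Cauchy--Maslov index. For the symmetric plants in this class we
deduce the least number of unstable poles of a symmetric stabilizing
compensator. This includes a symmetric counterpart of the parity interlacing
theorem.
\end{abstract}

\section{Introduction}

The pole assignment problem asks for an output feedback law which gives a
linear system a prescribed characteristic polynomial. For generic systems
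without further structure much is known. Brockett and Byrnes~\cite{BB}
counted the complex static solutions, Wang~\cite{Wa} obtained real ones as
soon as there are more gains than poles, and Rosenthal~\cite{Ro} developed
the geometry of dynamic compensators. A dynamic compensator has poles of its
own, and one wants to control these too. The basic result in this direction
is due to Youla, Bongiorno and Lu~\cite{YBL}. A plant has a \emph{stable}
stabilizing compensator if and only if it has an even number of real poles
between any two blocking zeros in $[0,\infty]$. This is the parity
interlacing property.

Reciprocal networks have symmetric transfer functions, $G(s)^\top=G(s)$, and
Hamiltonian systems satisfy $G(-s)^\top=G(s)$. A compensator built from the
same kind of components has the same symmetry, and the results above do not
apply. Helmke, Rosenthal and Wang~\cite{HRW} solved the generic problem for
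both classes when the feedback is static and \emph{complex}. Hillar and
Sottile~\cite{HS} treated skew-symmetric feedback and raised the question of
dynamic compensators with symmetry. Over the reals new obstructions appear.
Mahony and Helmke~\cite{MH} showed that, when the Cauchy index equals the
McMillan degree $\delta$, generic assignability by static symmetric feedback
requires $\delta$ inputs. The description of the poles which real symmetric
feedback can achieve is left open in~\cite{HRW}.

In this paper we give such a description for compensators of every order
$q\geq18n\delta$, where $n$ is the number of inputs. We prescribe the
characteristic polynomial $\psi$ of the compensator together with the
characteristic polynomial $\varphi$ of the closed loop. We assume that $G$ is
strictly proper, that $\det G\not\equiv0$, and that $\psi\varphi$ does not
vanish at a zero of $G$. In the Hamiltonian case the origin must be neither a
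zero of $G$ nor a root of $\psi\varphi$. The Cauchy--Maslov
index~\cite{BA,BD} and the inertia of $G$ attach an interval of integers to
each point of the real axis (the imaginary axis for Hamiltonian systems).
Theorem~\ref{main} states that, apart from an evident interpolation condition
at the blocking zeros, $(\psi,\varphi)$ is assignable if and only if there is
a path through these intervals, from $0$ to the total index of $G$, which
takes one step up or down at each root of $\psi\varphi$ on the axis.

For symmetric plants Theorem~\ref{stab} then computes the least number of
unstable poles of a symmetric stabilizing compensator. In particular a stable
one exists if and only if, for every $x\geq0$, the Cauchy index of $G$ on
$(x,\infty)$ lies between $-n_+(x)$ and $n_-(x)$, where $n_\pm(x)$ count the
positive and negative eigenvalues of $G(x)$. For $n=1$ this is parity
interlacing. For $n\geq2$ it is stronger, and it can fail when there is no
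finite blocking zero at all.

The proof treats the inverse of the closed loop transfer function as a
quadratic or Hermitian form over $\R(s)$. Its pattern comes from arithmetic,
where local conditions suffice to represent a form that is large
enough~\cite{HKK,EV}. The difficulty here is that approximating the local
solutions by a rational matrix creates unwanted poles. We remove them by an
implicit function argument at a degenerate high gain limit. Linearization at
a degenerate compensator is an idea of Wang~\cite{Wa} and of Leventides and
Karcanias~\cite{LK}, and our limit exploits the instability of partial
indices known from Wiener--Hopf factorization~\cite{GK}. The necessity of our
conditions holds for every order. Their sufficiency does not, and we do not
describe the poles achievable by static feedback.

\section{Real symmetric and Hamiltonian transfer functions}

We treat the two classes together. Put
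$$
M^*(s)=M(s)^\top\ \ \text{(symmetric case)},\qquad
M^*(s)=M(-s)^\top\ \ \text{(Hamiltonian case)}.
$$
A meromorphic matrix is \emph{real} if $M(\bar s)=\overline{M(s)}$. The
\emph{axis} is the line $s=x$ in the symmetric case and the line $s=ix$ in
the Hamiltonian case. We name its points by the real parameter $x$. For real
$M$, the matrix $M^*$ is the conjugate transpose of $M$ on the axis.

Throughout, $G=G^*$ is a real, strictly proper $n\times n$ transfer function
of McMillan degree $\delta$, with $\det G\not\equiv0$. We write $d$ for its
pole polynomial, that is, the characteristic polynomial of a minimal
realization, and we put $Y=G^{-1}$.

Let $k_1\leq\dots\leq k_n$ be the Smith--McMillan exponents of $G$ at
$z\in\C\cup\{\infty\}$, and let $\delta_z$ be the sum of the positive ones.
The point $z$ is a \emph{zero} if $\delta_z>0$, and a \emph{blocking zero} if
$k_1>0$. The set $\Sigma$ of zeros is the set of poles of $Y$. It contains
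the blocking zero $\infty$. We have
\begin{equation}\label{count}
\sum_{z\in\Sigma}\delta_z=\delta\geq n,\qquad
\ord_z(d\det G)=\delta_z\quad(z\neq\infty).
\end{equation}

The following local normal forms are classical. We recall the argument.

\begin{prop}\label{normal}
Let $M(t)$ be a meromorphic matrix germ at $t=0$ with $\det M\not\equiv0$.
In each case below there is a holomorphic invertible germ $T$ as stated.
\begin{itemize}
\item[(1)] If $M$ is Hermitian for real $t$, then
$M=\overline{T(\bar t)}^{\top}\diag(\epsilon_\alpha t^{k_\alpha})\,T(t)$
with $\epsilon_\alpha=\pm1$. The pairs $(\epsilon_\alpha,k_\alpha)$ are
unique up to order. If $M$ is real, $T$ can be chosen real.
\item[(2)] If $M=M^\top$, then $M=T^\top\diag(t^{k_\alpha})\,T$.
\item[(3)] If $M$ is real and $M(-t)^\top=M(t)$, then
$M=T(-t)^\top M_0(t)T(t)$ with $T$ real, where $M_0$ is a direct sum of
blocks $\pm t^k$ with $k$ even and
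$t^k\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$ with $k$ odd.
\end{itemize}
\end{prop}

\begin{proof}
After a constant change of basis, $M=t^k((C\oplus0)+O(t))$ with $C$
invertible. A Schur complement splits off a block $t^kM_1$ with $M_1(0)=C$.
The germ $(C^{-1}M_1)^{1/2}$, defined by the binomial series, is a congruence
between $C$ and $M_1$. Now normalize $C$ and use induction on the size. For
uniqueness in (1), consider the Hermitian form $(t^{-k}\bar v^\top Mv)(0)$ on
the holomorphic vectors $v$ for which $t^{-k}Mv$ is holomorphic. Its positive
and negative indices count the signs $\epsilon_\alpha$ with $k_\alpha=k$.
\end{proof}

Apply (1) to $G$ at a point $x$ of the axis, where $t$ is the displacement of
the axis parameter. Put
$$
n_\pm(x)=\#\{\alpha\mid k_\alpha\leq0,\ \epsilon_\alpha=\pm1\},\qquad
r(x)=n_+(x)+n_-(x).
$$
If $x$ is not a pole, these are the numbers of positive and negative
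eigenvalues of $G$ at $x$, and its rank. The Cauchy index at $x$ is the sum
of those $\epsilon_\alpha$ for which $k_\alpha$ is negative and odd. It has
the parity of $\ord_xd$. Let $\ind(x)$ be the sum of the Cauchy indices over
$(-\infty,x]$. Then $\ind G:=\ind(+\infty)$ is the Cauchy--Maslov index of
$G$ along the axis.

\begin{defn}
The \emph{window} of $G$ at $x\in\R$ is the set of integers
$$
\cW(x)=\{c\mid \ind(x)-n_+(x)\leq c\leq\ind(x)+n_-(x)\}.
$$
\end{defn}

Let $a_\pm(x)$ be the number of $\alpha$ with $k_\alpha>0$ for which
$\epsilon_\alpha t^{k_\alpha}$ is negative when $\pm t>0$. Counting signs in
the normal form gives the one-sided limits
\begin{equation}\label{limits}
(\ind+n_-)(x\pm)=\ind(x)+n_-(x)+a_\pm(x).
\end{equation}
Thus between consecutive zeros the window is constant and has $n+1$ elements.
The window at a zero is contained in the windows on both sides of it.

Finally we fix the meaning of a compensator. A real proper $K=K^*$ has a
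minimal realization which is signature symmetric, respectively
Hamiltonian~\cite{YT,BR}. One may add to it a decoupled block of the same
type with any monic real characteristic polynomial, which must be even in the
Hamiltonian case. Indeed every real square matrix is a product of two
symmetric ones, one of them invertible. We therefore define a
\emph{compensator of order $q$} to be a real proper $K=K^*$ together with a
monic real polynomial $\psi$ of degree $q$, even in the Hamiltonian case,
which is divisible by the pole polynomial of $K$. The feedback $u=Ky+v$ gives
the closed loop characteristic polynomial
\begin{equation}\label{closed}
\varphi=d\,\psi\det(I-GK).
\end{equation}
If $\psi$ and $\varphi$ are coprime, then $K$ has McMillan degree exactly $q$.

\section{Main results}

Let $\psi,\varphi$ be monic real polynomials of degrees $q$ and $q+\delta$.
We call $(\psi,\varphi)$ a \emph{regular pair of order $q$} if $\psi\varphi$
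has no root in $\Sigma$. In the Hamiltonian case we also require that both
polynomials are even, and that $0$ is neither a root of $\psi\varphi$ nor a
point of $\Sigma$.

\begin{prob}
Given a regular pair $(\psi,\varphi)$, is there a compensator with
characteristic polynomial $\psi$ for which the closed loop has characteristic
polynomial $\varphi$?
\end{prob}

If so, the pair is called \emph{assignable}.

\begin{defn}
A \emph{path} for $(\psi,\varphi)$ is a locally constant integer function $c$
on the axis with the roots of $\psi\varphi$ removed, such that
\begin{itemize}
\item $c(-\infty)=0$ and $c(+\infty)=\ind G$;
\item at a root of multiplicity $\mu$ the jump of $c$ belongs to
$\{-\mu,-\mu+2,\dots,\mu\}$;
\item $c(x)\in\cW(x)$ wherever $c$ is defined.
\end{itemize}
\end{defn}

\begin{thm}\label{main}
Let $G$ be a real, strictly proper, symmetric or Hamiltonian $n\times n$
transfer function of McMillan degree $\delta$, with $\det G\not\equiv0$. A
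regular pair $(\psi,\varphi)$ of order $q\geq18n\delta$ is assignable by a
real compensator with the same symmetry if and only if
\begin{itemize}
\item[(B)] $\varphi/(\psi d)=1+O(\|G(s)\|)$ at every blocking zero of $G$,
including $\infty$, and
\item[(P)] there is a path for $(\psi,\varphi)$.
\end{itemize}
The two conditions are necessary for regular pairs of every order.
\end{thm}

Condition (B) is void if
\begin{equation}\label{free}
G\text{ has no finite blocking zero and }\lim_{s\to\infty}sG(s)\neq0,
\end{equation}
which is the generic situation for $n\geq2$. Then the roots off the axis play
no role. Only the order in which the other roots and the zeros of $G$ appear
on the axis matters.

The constant $18$ is not optimized, but for fixed $n\geq2$ the bound must
grow linearly with $\delta$. For a generic symmetric plant and generic
$\psi$, condition (P) holds for all pairs near $(\psi,\psi d)$. These pairs
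depend on $2q+\delta$ parameters, whereas symmetric compensators of order $q$
depend on only $q(n+1)+\binom{n+1}{2}$; see~\cite{HRW}.

\begin{cor}
Let $G$ be symmetric as in Theorem~\ref{main} and satisfy \eqref{free}. Let
$q\geq18n\delta$ be even. All regular pairs of order $q$ are assignable if
and only if some set of two consecutive integers contains $0$ and $\ind G$
and is contained in every window.
\end{cor}

\begin{proof}
Given such a set, let $c$ switch between its elements at each root of odd
multiplicity. It ends at $\ind G$, because the number of real roots and
$\ind G$ both have the parity of $\delta$. Conversely, take $\psi$ without
real roots. If $\delta$ is odd, give $\varphi$ one real root and let it tend
to $\pm\infty$. If $\delta$ is even, first give $\varphi$ no real root, and
then two real roots which tend to $-\infty$ and $+\infty$.
\end{proof}

Our second theorem concerns stabilization. Let $\tau(G)$ be the least total
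variation of an integer step function $c$ on $[0,\infty)$ with
$c(x)\in\cW(x)$ for all $x\geq0$ and $c(+\infty)=\ind G$.

\begin{thm}\label{stab}
Let $G$ be real, symmetric and strictly proper, with $\det G\not\equiv0$. The
least number of poles in $\operatorname{Re}s\geq0$ of a real symmetric
stabilizing compensator is $\tau(G)$. In particular there is a stable one if
and only if
\begin{equation}\label{interlace}
-n_+(x)\leq\ind G-\ind(x)\leq n_-(x)\qquad\text{for all }x\geq0.
\end{equation}
If \eqref{free} holds, the least number is attained with order $18n\delta$.
\end{thm}

\begin{example}
Let $G=B^\top(sI-A)^{-1}B$ be minimal, with $A$ real symmetric and $B$ real
of rank $n$. This is the class studied in~\cite{MH}. All $\delta-n$ finite
zeros are real, and $G'(x)$ is negative definite away from the poles. If
$Z(x)$ counts the zeros in $(-\infty,x]$ with multiplicity, then $\cW(x)$ is
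given by $Z(x)\leq c\leq Z(x-)+n$, and $\ind G=\delta$. So $\tau(G)$ is the
number of zeros in $[0,\infty)$. For instance
$$
G(s)=\diag\Big(\frac1{s-1}+\frac1{s-2},\ \frac1{s-3}\Big)
$$
has no stable symmetric stabilizing compensator. It has a stable
nonsymmetric one by~\cite{YBL}, as its only blocking zero is $\infty$.
\end{example}

We turn to the proofs. Fix a regular pair and put
$$
\Delta=\frac{\varphi}{\psi\,d\det G}.
$$
By \eqref{count}, $\ord_z\Delta=-\delta_z$ for $z\in\Sigma$, and off $\Sigma$
the divisor of $\Delta$ is that of $\varphi/\psi$. The \emph{pole degree} of
a matrix at a point is the sum of the absolute values of its negative
Smith--McMillan exponents. It is unchanged when a holomorphic matrix is
added. Substituting $Q=Y-K$ in \eqref{closed}, we see that the pair is
assignable if and only if there is a real rational $Q=Q^*$ such that
\begin{equation}\label{goal}
\begin{array}{l}
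\det Q=\Delta,\qquad Q-Y\text{ is holomorphic at every point of }\Sigma,\\[1mm]
\text{the pole degree of $Q$ at each $z\notin\Sigma$ is at most }\ord_z\psi.
\end{array}
\end{equation}

It is convenient to replace a path $c$ by its \emph{profile}
$\nu=\ind+n_--c$, defined off the zeros of $G$ and the roots of
$\psi\varphi$. By \eqref{limits}, the profiles are exactly the locally
constant functions with values in $\{0,\dots,n\}$ such that
\begin{itemize}
\item[(P1)] at a finite zero $x$ on the axis, $\nu(x\pm)=a_\pm(x)+j$ for one
$j\in\{0,\dots,r(x)\}$;
\item[(P2)] at a root of multiplicity $\mu$, the jump of $\nu$ belongs to
$\{-\mu,-\mu+2,\dots,\mu\}$;
\item[(P3)] $\nu(x)=n_-(x)$ for large $|x|$.
\end{itemize}
Every profile satisfies
\begin{equation}\label{sign}
\operatorname{sign}\Delta=(-1)^\nu
\end{equation}
on the axis. This is clear for large $|x|$, and every jump of $\nu$ has the
parity of the order of $\Delta$ at that point.

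\begin{lem}\label{necessary}
If $Q$ satisfies \eqref{goal}, then (B) holds, and the number $\nu(x)$ of
negative eigenvalues of $Q$ on the axis is a profile.
\end{lem}

\begin{proof}
Since $K$ is holomorphic on $\Sigma$, (B) follows from \eqref{closed}. Let
$x$ be a zero on the axis, possibly $\infty$. In a local basis which
diagonalizes $Y$ we have
$$
Q=\begin{bmatrix}O(1)&O(1)\\O(1)&Y_1+O(1)\end{bmatrix},\qquad
Y_1=\diag(\epsilon_\alpha t^{-k_\alpha})_{k_\alpha>0}.
$$
For small $t\neq0$ the lower block has the inertia of $Y_1$. Its inverse is
$O(t)$, and its determinant has order $-\delta_x=\ord_x\det Q$. Its Schur
complement is therefore holomorphic and invertible at $x$, and has constant
inertia nearby. This gives (P1). At $\infty$ there is no upper block, which
gives (P3).

At a root $x$ of $\psi\varphi$, bring $Q$ to the form
$\diag(\pm t^{l_\alpha})$. Then
$\sum l_\alpha=\ord_x\varphi-\ord_x\psi$, and the negative $l_\alpha$ have
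sum at least $-\ord_x\psi$. So $\sum|l_\alpha|$ is at most
$\mu=\ord_x(\psi\varphi)$ and has the same parity. This gives (P2).
\end{proof}

For the converse, assume (B), fix a profile $\nu$, and let $q\geq18n\delta$.
If $n=1$, then $Q=\Delta$ satisfies \eqref{goal}. So let $n\geq2$.

We change the coordinate to $w=1/(s-a)$. In the symmetric case $a$ is any
real number which is neither in $\Sigma$ nor a root of $\psi\varphi$. In the
Hamiltonian case $a=0$. The operation $*$ has the same form in $w$ as in $s$,
and all points of $\Sigma$ are now finite. We have
$$
\Delta=\text{const}\cdot\frac{\tilde\varphi(w)}{\tilde\psi(w)\,p(w)},\qquad
p(w)=\prod_{z\in\Sigma}(w-w(z))^{\delta_z},
$$
where $\tilde\varphi,\tilde\psi$ are the monic polynomials with the
transformed roots. The polynomial $p$ is real of degree $\delta$, and is even
in the Hamiltonian case. The function $\Delta$ is finite and nonzero at
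$w=\infty$. The \emph{degree} of a rational function of $w$ means the degree
of its numerator minus that of its denominator.

The first lemma constructs a diagonal matrix with the right determinant, the
right finite poles off $\Sigma$, and the right inertia near $\Sigma$. It is
the only place where the bound on $q$ is used.

\begin{lem}\label{diagonal}
There is a real rational matrix $D=D^*=\diag(D_1,\dots,D_n)$ with
$\det D=\Delta$ such that
\begin{itemize}
\item[(1)] $D^{-1}$ and $pD$ are holomorphic on $\Sigma$, and at every other
finite $w$ the pole degree of $D$ is at most $\ord_w\tilde\psi$;
\item[(2)] on the axis near $\Sigma$, $D$ has $\nu(x)$ negative entries (for
$x>0$ in the Hamiltonian case);
\item[(3)] $\deg D_\alpha=-2m_\alpha$ with integers
$7\delta\leq m_2\leq\dots\leq m_n$ and $m_1=-(m_2+\dots+m_n)$.
\end{itemize}
\end{lem}

\begin{proof}
We give some of the linear factors of $\tilde\varphi$ to the numerators of
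$D_2,\dots,D_n$, and some of those of $\tilde\psi p$ to their denominators.
No factor is used more often than its multiplicity. We then put
$D_1=\Delta/(D_2\cdots D_n)$, so that (1) holds. For $\alpha\geq2$ we want
$D_\alpha$ to have, near $\Sigma$, the sign $\sigma_\alpha(x)$ which is $-1$
if $\alpha\leq\nu(x)$ and $+1$ otherwise. By \eqref{sign}, $D_1$ is then
negative exactly where $\nu\geq1$, and (2) follows.

Consider the symmetric case. The real points of $\Sigma$ cut the circle
$\R\cup\{\infty\}$ into at most $\delta$ arcs. If $\sigma_\alpha$ changes
across $z\in\Sigma$, give $D_\alpha$ one factor of $p$ at $z$. This is
possible because $\nu$ jumps there by at most $\delta_z$. If $\sigma_\alpha$
differs at the two ends of an arc, give $D_\alpha$ one root of $\psi\varphi$
in that arc. There are enough roots by (P2). Going once around the circle we
see that $D_\alpha$ has received an even number of factors. So its degree is
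even, and up to a constant it has the required signs. Its degree is at most
$\delta$, and at most $(n-1)\delta$ roots of $\psi$ have been used in all.

All but at most $\delta$ of the remaining roots of $\psi$ can be arranged in
groups, each a conjugate pair or two real roots in one arc. The polynomial of
a group has even degree and takes the same sign at all real points of
$\Sigma$. So a group can be put into any denominator without disturbing the
signs.

In the Hamiltonian case we use factors $w^2-w_0^2$ and the half axis $x>0$,
which $\Sigma$ cuts into at most $\delta/2$ intervals. Factors are given as
above at the zeros with $0<x<\infty$, and in the intervals with both ends in
$\Sigma$. Degrees are automatically even. A group is now a quadruple
$\pm\lambda,\pm\bar\lambda$, or a real pair $\pm\lambda$, or two imaginary
pairs from one interval. Its polynomial is even and has one sign at all
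points of $\Sigma$ on the axis. The three bounds $\delta$, $(n-1)\delta$ and
$\delta$ above remain valid.

In both cases the groups have size at most $4$, and together they contain at
least $q-n\delta\geq(n-1)(15\delta+3)$ roots. Put groups into the denominator
of each $D_\alpha$, $\alpha\geq2$, until its degree is at most $-14\delta$.
This takes at most $15\delta+3$ roots for each $\alpha$. Adjust the constant
signs, and finally reorder $D_2,\dots,D_n$.
\end{proof}

Next we solve the problem near $\Sigma$. A \emph{germ along $\Sigma$} is a
meromorphic matrix on a neighbourhood of this finite set.

\begin{lem}\label{local}
There is a real germ $U_\Sigma$ along $\Sigma$ with $\det U_\Sigma=1$, such
that $pU_\Sigma$, $pU_\Sigma^{-1}$ and $U_\Sigma^*DU_\Sigma-Y$ are
holomorphic.
\end{lem}

\begin{proof}
Consider first the symmetric case. It suffices to treat one point $z$ of each
conjugate pair, and to use real germs if $z$ is real. Write $Y$ as a
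congruence transform of $\diag(\epsilon_\alpha t^{-k_\alpha})$, and replace
each entry with $k_\alpha\leq0$ by $\pm1$. Call the result $Q'$. If $z$ is
real, (P1) and (P3) allow us to choose these signs so that $Q'$ has $\nu(x)$
negative eigenvalues on both sides of $z$. The function $u=\Delta/\det Q'$ is
holomorphic and nonzero at $z$. For real $z$ it is positive by \eqref{sign}.
Multiply the first diagonal entry by $u$, and call the result $Q_z$. Then
$\det Q_z=\Delta$, and $Q_z-Y$ is holomorphic. The latter is clear if
$k_1\leq0$. If $k_1>0$, then $Q'=Y$, and $u=\varphi/(\psi d)=1+O(t^{k_1})$ by
(B).

Both $D$ and $Q_z$ have normal forms $\diag(\pm t^{-l_\alpha})$ with
$l_\alpha\geq0$ and $\sum l_\alpha=\delta_z$. Multiplying basis vectors by
powers of $t$, we reduce all entries to $\pm1$ or $\pm t^{-1}$. A block
$\diag(t^{-1},-t^{-1})$ can be reduced to $\diag(1,-1)$: pass to a basis of
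two isotropic vectors and multiply one of them by $t$. For real $z$ we arrive
at a form whose entries $\pm t^{-1}$ all have the same sign. Such a form is
determined by its inertia on the two sides of $z$. For nonreal $z$ there are
no signs, and at most one entry $t^{-1}$ remains, according to the parity of
$\delta_z$. In either case $D$ and $Q_z$ lead to the same form:
$$
M_1^*DM_1=M_2^*Q_zM_2.
$$
Here $M_1,M_2$ are holomorphic, and $2\ord_z\det M_i\leq\delta_z$. Hence
$U_z=M_1M_2^{-1}$ and its inverse have poles of order at most $\delta_z$, and
$U_z^*DU_z=Q_z$. The function $f=\det U_z$ satisfies $f^*f=1$. Dividing the
first row of $U_z$ by $f$ makes the determinant $1$ and does not change
$U_z^*DU_z$.

In the Hamiltonian case there are three kinds of zeros. At a zero $s=ix$ with
$0<x<\infty$, the argument for real $z$ applies with Hermitian forms in place
of real symmetric ones. The germ at $-ix$ is defined by conjugation.

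Let $z$ be a zero with $\operatorname{Re}z>0$. Construct $Q_z$ as above from
a local Smith--McMillan form $Y=T_1\diag(t^{-k_\alpha})T_2$, real if $z$ is
real, with no condition on signs. Put $U_\Sigma=D^{-1}Q_z$ at $z$, take the
conjugate germ at $\bar z$, and put $U_\Sigma=I$ at $-z$ and $-\bar z$. Since
$D^{-1}$, $Q_z^{-1}$, $pD$ and $pQ_z$ are holomorphic, the assertions hold at
$z$ and $\bar z$. Applying $*$ gives them at $-z$ and $-\bar z$.

At $s=\infty$ use Proposition~\ref{normal}(3) for $Y$. The function
$u=\varphi/(\psi d)$ is even. Multiply a block with the smallest pole order
by $u$ or by $\sqrt u$, according to its size. By (B) this gives $Q_z$ with
$\det Q_z=\Delta$ and $Q_z-Y$ holomorphic. In each block of $Q_z$ or $D$,
multiplying one basis vector by a power of $t$ makes the block holomorphic
and invertible. By Proposition~\ref{normal}(3) the resulting forms are
congruent to constant signature matrices. These agree, since both have the
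inertia prescribed by (P3). We conclude as in the symmetric case.
\end{proof}

It remains to extend $U_\Sigma$, up to a small error, in such a way that
$U^*DU$ has no pole at $w=\infty$. We write $A\equiv B$ if $(A-B)/p^3$ is
holomorphic along $\Sigma$.

\begin{prop}\label{glue}
There are a disc $|w|<\rho$ containing $\Sigma$ and a real meromorphic matrix
$U$ on it, holomorphic off $\Sigma$, with $\det U=1$ and
$UU_\Sigma^{-1}\equiv I$, such that $U^*DU$ extends to a rational matrix
without poles in $\rho\leq|w|\leq\infty$.
\end{prop}

\begin{proof}
Let $\Theta$ be the space of real polynomial $n\times n$ matrices of trace
zero and degree less than $3\delta$. We first realize all jets
$e^\theta U_\Sigma$ with small $\theta\in\Theta$. Then we remove the pole at
infinity at the cost of a small change of the jet, and finally we choose
$\theta$ so as to cancel this change.

\medskip\noindent
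\emph{Step 1. Rational matrices with prescribed jets.}
We claim that for $\theta$ in a closed ball $\Theta_0$ about $0$ there is a
real rational matrix $V=V(\theta)$, with rows $v_1,\dots,v_n$, such that $pV$
is polynomial and continuous in $\theta$, and
\begin{equation}\label{V}
\det V=1,\qquad VU_\Sigma^{-1}\equiv e^\theta,\qquad
V'=w^{4\delta}(C+O(1/w)),\qquad\deg v_n<7\delta.
\end{equation}
Here $V'$ consists of the first $n-1$ rows of $V$, and $C$ is a fixed real
matrix of rank $n-1$.

Let $pH(\theta)$ be the polynomial matrix of degree less than $5\delta$ which
agrees modulo $p^5$ with the first $n-1$ rows of $pe^\theta U_\Sigma$. Put
$V'=H(\theta)+p^4C$. Then
\begin{equation}\label{top}
V'U_\Sigma^{-1}e^{-\theta}\equiv[\,I_{n-1}\ \ 0\,].
\end{equation}
Take $\theta=0$. For fixed $w\notin\Sigma$, the complex matrices $C$ for
which $V'(w)$ drops rank form a variety of codimension two. Their union over
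$w$ lies in a proper algebraic subset. So we can fix a real $C$ of rank $n-1$
such that $V'$ has full rank on $\C\setminus\Sigma$. This persists for small
$\theta$ by compactness of the Riemann sphere, where we use the holomorphic
matrices $V'U_\Sigma^{-1}$ near $\Sigma$ and $w^{-4\delta}V'$ near $\infty$.
Fix also a real constant row $b$ which completes $C$ to an invertible matrix.

Over the principal ideal domain $\R[w,1/p]$ some last row $v$ completes $V'$
to determinant $1$. Along $\Sigma$ another such row is $\hat v$, the last row
of $e^\theta U_\Sigma$ divided by the determinant of the first $n-1$ columns
of the left side of \eqref{top}. It satisfies the congruence in \eqref{V}. We
have $\hat v-v=\sum_{\alpha<n}\hat f_\alpha v_\alpha$ with real germs
$\hat f_\alpha$. Choose $f_\alpha\in\R[w,1/p]$ with
$f_\alpha\equiv\hat f_\alpha$, and put $v_n=v+\sum f_\alpha v_\alpha$. The
first two conditions of \eqref{V} now hold, and they imply that $pv_n$ is
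polynomial.

Write $v_n=g_0b+\sum_{\alpha<n}g_\alpha v_\alpha$ with rational coefficients.
As $\det V=1$, the degree of $g_0$ is negative. We may subtract from each
$g_\alpha$, $\alpha\geq1$, a polynomial multiple of $p^3$, and so arrange
$\deg g_\alpha<3\delta$. Then $\deg v_n<7\delta$. This row is unique. Indeed
two such rows differ by a combination of $v_1,\dots,v_{n-1}$ whose
coefficients are polynomial multiples of $p^3$, and a nonzero combination of
this kind has degree at least $7\delta$. Thus the coefficients of $pv_n$ form
the unique solution of a finite linear system which depends continuously on
$\theta$. They are therefore continuous, and the claim is proved.

\medskip\noindent
\emph{Step 2. A high gain limit.}
For $\eta>0$ let $V_\eta$ have the rows
$$
u_1=v_1,\qquad
u_\alpha=v_\alpha+\eta^{-1}p^3w^{m_\alpha-7\delta}v_{\alpha-1}
\quad(2\leq\alpha\leq n).
$$
It arises from $V$ by left multiplication with a unipotent polynomial matrix
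$\equiv I$. So $\det V_\eta=1$ and $V_\eta U_\Sigma^{-1}\equiv e^\theta$. Put
$\Lambda=\diag(w^{m_\alpha})$, which has determinant $1$. The diagonal matrix
$E=\Lambda^*D\Lambda$ is holomorphic and invertible at $\infty$. Let
$M(\theta,\eta)$ have the first row $b$ and the further rows
$$
\eta w^{-m_\alpha}u_\alpha
=w^{-7\delta}p^3v_{\alpha-1}+\eta w^{-m_\alpha}v_\alpha
\qquad(2\leq\alpha\leq n).
$$
This makes sense for $\eta=0$ as well. By \eqref{V}, $M$ is holomorphic at
$\infty$, and $M(0,0)$ is invertible there.

Choose $\rho$ larger than the moduli of the points of $\Sigma$ and of all
finite zeros and poles of $E_1,\dots,E_n$ and $\det M(0,0)$. Let $\cA$ be the
Banach algebra of real Laurent series $\sum c_kw^k$ with norm
$\sum|c_k|\rho^k<\infty$. Write $\cA=\cA_+\oplus\cA_-$, where $\cA_+$ has the
powers $k\geq1$ and $\cA_-$ the powers $k\leq0$. Let $\Pi$ be the projection
onto $\cA_+$. Then $E$ and $M(0,0)$ are invertible over $\cA_-$. After
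shrinking $\Theta_0$, so is $M(\theta,\eta)$ for $\theta\in\Theta_0$ and
small $\eta\geq0$. Define
$$
(h_1,\dots,h_n)=w^{-m_1}v_1M^{-1},\qquad
R=I+\eta\sum_{\alpha\geq2}h_\alpha e_1e_\alpha^\top,\qquad
P=\diag(h_1,\eta^{-1},\dots,\eta^{-1})M,
$$
where $e_\alpha$ are the standard columns. Comparing rows gives, for
$\eta>0$,
\begin{equation}\label{factor}
V_\eta=\Lambda RP.
\end{equation}
Taking determinants gives $h_1=\eta^{n-1}/\det M$. Hence $P$ has entries in
$\cA_-$. Moreover $\det R=1$, $R$ is continuous in $(\theta,\eta)$ with
values in $\cA^{n\times n}$, and $R\to I$ uniformly on $\Theta_0$ as
$\eta\to0$.

\medskip\noindent
\emph{Step 3. Removing the pole at infinity.}
Let $\Xi$ range over the lower triangular matrices of trace zero with entries
in $\cA_+$. In the Hamiltonian case its diagonal entries are required to be
even. Put
$$
\Phi(\Xi,R)=(e^\Xi R)^*E\,(e^\Xi R),
$$
and consider the equations
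\begin{equation}\label{ift}
\Pi\,\Phi_{\alpha\beta}=0\qquad(\alpha\geq\beta,\ \alpha\geq2).
\end{equation}
The free entries of $\Xi$ have the same indices. In the Hamiltonian case the
diagonal entries of $\Phi$ are even, so the diagonal equations take their
values in the even part of $\cA_+$. The equations hold at $(\Xi,R)=(0,I)$.
Their derivative in $\Xi$ at this point sends $\Xi_{\alpha\beta}$ to
$\Pi(E_\alpha\Xi_{\alpha\beta})$, with a factor $2$ if $\alpha=\beta$. Since
$E_\alpha$ is a unit of $\cA_-$, the map $f\mapsto\Pi(E_\alpha f)$ on $\cA_+$
has the bounded inverse $f\mapsto\Pi(E_\alpha^{-1}f)$. In the Hamiltonian
case both maps preserve evenness. The implicit function theorem gives a
continuous solution $\Xi(R)$ of \eqref{ift} for $R$ near $I$, with
$\Xi(I)=0$.

Take $R$ from Step 2 with $\eta$ small. Since $\Phi=\Phi^*$, all entries of
$\Phi$ except possibly $\Phi_{11}$ lie in $\cA_-$. So does $\det\Phi=\det E$.
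The cofactor of $\Phi_{11}$ is close to $E_2\cdots E_n$, and is therefore a
unit of $\cA_-$. Expanding the determinant shows that $\Phi_{11}\in\cA_-$
too.

As $m_1\leq\dots\leq m_n$, the matrix $X=\Lambda\Xi\Lambda^{-1}$ has entries
in $\cA_+$. It is holomorphic in the disc and has trace zero. Put
$U=e^XV_\eta$. This is real, holomorphic in the disc off $\Sigma$, continuous
up to the boundary, and of determinant $1$. On $|w|=\rho$ we have
$U=\Lambda e^\Xi RP$ by \eqref{factor}, and hence
$$
U^*DU=P^*\Phi P.
$$
The right side has entries in $\cA_-$. By Morera's theorem $U^*DU$ continues
holomorphically to $\rho\leq|w|\leq\infty$. It is meromorphic on the sphere,
and so rational.

\medskip\noindent
\emph{Step 4. Restoring the jet.}
We have $UU_\Sigma^{-1}\equiv e^Xe^\theta$. Let $F_\eta(\theta)$ be the
unique element of $\Theta$ with $F_\eta(\theta)\equiv-X$. The map $F_\eta$ is
continuous, and tends to $0$ uniformly on $\Theta_0$ as $\eta\to0$. For small
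$\eta>0$ it maps $\Theta_0$ into itself, so it has a fixed point by Brouwer's
theorem. There $X\equiv-\theta$, and hence $UU_\Sigma^{-1}\equiv I$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Necessity is Lemma~\ref{necessary}. For sufficiency with $n\geq2$, let
$Q=U^*DU$ be the rational matrix of Proposition~\ref{glue}. It is real,
$Q=Q^*$, and $\det Q=\Delta$. It has no poles outside the open disc. Inside
the disc and off $\Sigma$ it has the same pole degrees as $D$. Along $\Sigma$
we have $U=(I+O(p^3))U_\Sigma$, while $pU_\Sigma^*$, $pD$ and $pU_\Sigma$ are
holomorphic. So $Q-U_\Sigma^*DU_\Sigma$ is holomorphic there, and by
Lemma~\ref{local} so is $Q-Y$. Thus $Q$ satisfies \eqref{goal}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{stab}]
We return to the coordinate $s$. Let $K$ be a symmetric stabilizing
compensator. Replacing it by $K(s+\varepsilon)$ with small $\varepsilon>0$
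keeps it stabilizing and does not increase the number of unstable poles. So
we may assume that it has no pole in $\Sigma\cup\{0\}$. The proof of
Lemma~\ref{necessary} is local, and applies on $[0,\infty]$. It gives a step
function through the windows which ends at $\ind G$. As $\varphi$ has no root
there, its total variation is at most the number of positive poles of $K$.
Hence $K$ has at least $\tau=\tau(G)$ unstable poles.

Conversely let $c$ have total variation $\tau$. Each window is contained in
the neighbouring ones, so we may move the jumps of $c$ away from
$\Sigma\cup\{0\}$. Let $\psi_+$ be the monic polynomial of degree $\tau$ with
a root of multiplicity $|j|$ at each jump of size $j$. Choose $\beta>0$ with
$-\beta\notin\Sigma$, and put
$$
\zeta=\frac1{s+\beta},\qquad f=\frac{\psi_+d}{(s+\beta)^{\delta+\tau}}.
$$
The function $f$ is finite and nonzero at all blocking zeros, and
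$f(\infty)=1$. At a blocking zero $x\geq0$ we have $c(x)=\ind(x)$. So the
numbers of roots of $\psi_+$ and of $d$ in $(x,\infty)$ both have the parity
of $\ind G-\ind(x)$, and $f(x)>0$. Hence there is a real polynomial
$h(\zeta)$ such that $e^h$ agrees with $f$ to order $\delta$ at the blocking
zeros in the closed right half plane, including $\infty$. In the coordinate
$\zeta$ this half plane is a closed disc. By Runge's theorem with
interpolation there is a real polynomial $g(\zeta)$ which is so close to
$e^h$ on this disc that it has no zero there, which agrees with $f$ to order
$\delta$ at \emph{all} blocking zeros, and which is nonzero on the rest of
$\Sigma$.

Let $l=\deg g$. Let $\chi$ be a monic real Hurwitz polynomial without roots
in $\Sigma$, with at least $n$ roots in each component of
$(-\infty,0)\setminus\Sigma$. Put
$$
\psi=\psi_+\,(s+\beta)^l\chi,\qquad
\varphi=(s+\beta)^{\delta+\tau+l}g(\zeta)\,\chi,
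$$
and take $\deg\chi$ so large that $\deg\psi\geq18n\delta$. This is a regular
pair and $\varphi$ is Hurwitz. Condition (B) holds because
$\varphi/(\psi d)=g/f$.

On $[0,\infty)$ the function $c$ defines a profile, which satisfies
\eqref{sign}. We extend it to the negative axis. At each negative zero choose
$j$ in (P1) so that \eqref{sign} holds. This is possible if $r(x)>0$. At a
blocking zero, and near $-\infty$ where (P3) prescribes $\nu$, it is
automatic by (B). On each component of $(-\infty,0)\setminus\Sigma$ the two
end values now lie in $\{0,\dots,n\}$, and their difference has the parity of
the number of roots of $\psi\varphi$ in the component. That number is at
least $n$. So the end values can be joined by steps $\pm1$ within
$\{0,\dots,n\}$, one for each root. Thus (P) holds, and Theorem~\ref{main}
gives a stabilizing compensator with at most $\tau$ unstable poles.

We have $\tau=0$ if and only if $\ind G\in\cW(x)$ for all $x\geq0$, which is
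\eqref{interlace}. Finally, under \eqref{free} we may take $g=1$. Each half
axis is cut by $\Sigma$ into at most $\delta$ intervals. On the positive side
one jump of size at most $n$ per interval suffices, so $\tau\leq n\delta$. On
the negative side $\chi$ needs at most $n\delta$ roots. We can therefore
choose $\chi$ so that $\deg\psi=18n\delta$.
\end{proof}

\begin{rem}
The last argument also applies on the imaginary axis. Let $G$ be Hamiltonian
as in Theorem~\ref{main}, without a zero at the origin or a finite blocking
zero, and suppose that $s^2G(s)$ does not tend to $0$ at infinity. Then (B)
holds for all regular pairs, since $\varphi/(\psi d)$ is even. Choose a
regular pair of order $18n\delta$ whose roots are distinct and imaginary,
with at least $n$ of them in each of the intervals into which $\Sigma$ cuts
the axis. Then (P) holds. So there is a real Hamiltonian compensator of order
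$18n\delta$ such that both it and the closed loop have only simple imaginary
poles.
\end{rem}

\end{document}
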